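# One Boundary Experiment Determines the Anisotropic Elasticity of a Perfectly Plastic Body with a Uniform, Smooth, Strongly Convex Yield Surface

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inverse boundary value problem of quasi-static perfect plasticity on a bounded Lipschitz domain in two or three dimensions. The displacement is prescribed, and the traction observed, on the whole boundary. The yield condition is independent of position and pressure, of class $C^3$, and strongly convex. We prove that the response to one fixed loading history of infinite length determines the yield set and the elasticity tensor. The tensor may be fully anisotropic and merely bounded and measurable, and the initial stress is unknown. For three-dimensional bodies that are star-shaped with respect to a ball and have a known isotropic yield function, we prove Hölder stability from finitely many loadings, under an a priori $H^\beta$ bound on the compliance with arbitrarily small $\beta>0$. Both results rest on a formula for the lag of the traction behind a slowly changing plastic flow. Finally, a von Mises yield stress that is $C^3$-close to a constant is shown to be determined by limit loads.

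**Key words.** Perfect plasticity, Calderón problem, anisotropic elasticity, Dirichlet control, Hölder stability

**AMS subject classifications.** 35R30, 74C05, 74G75, 93B30

## 1. Introduction

Our subject is the following identification problem for a perfectly plastic body $\Omega\subset\mathbb R^n$, $n=2,3$, at small strain:

$$
\left\{\quad
\begin{aligned}
&\text{find } \mathbb C \text{ and } K \text{ from } u_D \text{ and } \sigma\nu \text{ on } \partial\Omega, \text{ where}\\
&\operatorname{div}\sigma=0,\qquad \sigma=\mathbb C(x)(\nabla^s u-z),\qquad \dot z\in\partial I_K(\sigma)\quad\text{in }\Omega,\\
&u=u_D\ \text{ on }\partial\Omega,\qquad \sigma(0)=\sigma_0 .
\end{aligned}\right.
\tag{IP}
$$

The fields $u$, $\sigma$, and $z$ are displacement, stress, and plastic strain, and $\nu$ is the outer normal. The material is described by the elasticity tensor $\mathbb C$ and the yield set $K$, whose indicator function is $I_K$. The initial stress $\sigma_0$ is not part of the data.

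The question comes from the stress tracking problem of Meyer and Walther [18], where $u_D$ is used to steer the stress inside the body. There, $\mathbb C$, $K$, and $\sigma_0$ are given. The device that imposes $u_D$, however, only senses the reaction $\sigma\nu$. We ask whether this reaction reveals the material and the interior stress. For pressure-independent, strongly convex $C^3$ yield functions, such as those of von Mises and Hill, we obtain the following answers.

* **Uniqueness** (Theorems 5.4 and 5.6). Suppose that the yield set does not depend on $x$. Then the traction caused by a single loading on $[0,\infty)$, which depends only on $n$, determines $K$ and $\mathbb C\in L^\infty$. For $n=3$ this means all 21 elastic moduli, without smoothness or smallness assumptions. The traction also determines the interior stress asymptotically as $t\to\infty$.
* **Hölder stability** (Theorem 6.3). Let $n=3$, let $\Omega$ be star-shaped with respect to a ball, let the yield function be known and isotropic, and let $\mathbb C^{-1}$ be bounded in $H^\beta$, $0<\beta<1/2$. Then a traction error $\delta$ in finitely many loadings of duration $O(|\log\delta|)$ leads to an $L^2$-error $O(\delta^{\beta^2/320})$ in $\mathbb C$. The yield stress may in addition fluctuate in space by a relative amount $\delta$.
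* **Variable yield stress** (Theorem 7.1). A von Mises yield stress that is $C^3$-close to a constant is determined by the boundary data, whatever $\mathbb C$ is.

The idea is to measure during plastic flow. Under a sustained shear, the body forgets its initial stress and approaches a state whose deviator does not depend on $\mathbb C$. If the flow is changed slowly, the stress follows with a delay. We show that this delay yields the integrals
$$
\int_\Omega \mathbb C^{-1}\tau:\tau'\,dx ,
$$
where $\tau$ and $\tau'$ solve the linearized rigid-plastic equations. These equations do not contain $\mathbb C$, so the identification becomes a linear problem. At pure shear they are not elliptic: they have bounded plane-wave solutions of every frequency. This is the source of the Hölder estimate.

The results have clear limits. They need access to the whole boundary and do not cover Tresca's condition in three dimensions. We do not recover $\sigma_0$, and we do not prove uniqueness of $\mathbb C$ when the yield stress varies in space. The loading in the uniqueness theorem is unbounded, so that theorem is a statement about the small strain model and not a laboratory protocol.

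Some comments on related work follow. The purely elastic counterpart of (IP) is the elastic version of Calderón's problem [3]. For isotropic bodies in three dimensions, uniqueness was proved for nearly constant shear modulus in [11, 19] and recently for general smooth Lamé moduli in [9, 20]. Stability is treated in [10]. For anisotropic tensors, uniqueness and Hölder stability are known in piecewise constant classes [5, 6]. We know of no uniqueness theorem for arbitrary measurable anisotropic tensors from static or quasi-static boundary data. Under a priori bounds on finitely many derivatives, even the scalar Calderón problem is at best logarithmically stable [17]. Nonlinear elastic laws are identified in [16], and inverse problems of elastoplasticity are approached by optimal control in [23].

Closest in method are the papers of Cârstea [4] and of Cârstea and Zimmermann [7] on scalar quasilinear elliptic equations. There, a known $p$-Laplacian dominates for large or small data, and the unknown coefficient, anisotropic in [4], enters linearly at the next order. We adopt this principle. In (IP), the dominant part is the rigid-plastic system, cf. [1]. Elliptic estimates are not available for it, and plastic strain rates are in general only measures [8, 24]. We therefore justify the expansion by comparison with explicit admissible stress fields. The fans used for $n=2$ come from classical slip line theory [15, 21], and Lemma 6.2 adapts Savaré's use of one-sided variations [22].

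Section 2 fixes the assumptions. Section 3 treats the state equation and the steady flows around which we expand. The expansion is proved in section 4. Uniqueness follows in section 5 and stability in section 6. Section 7 deals with variable yield stresses.

## 2. Notation and Standing Assumptions

**Notation.** On the space $\mathbb R^{n\times n}_s$ of symmetric matrices we use the Frobenius product $S:S'$ and norm $|S|$. The deviator of $S$ is $S^D$, and $a\odot b:=\frac12(a\otimes b+b\otimes a)$. A *frame* is an orthonormal pair $(a,b)$. If $n=3$, we write $e:=a\times b$. The product and norm of $L^2(\Omega)$ are $(\cdot,\cdot)$ and $\|\cdot\|$. The norms of $L^\infty(\Omega)$ and $W^{1,\infty}(\Omega)$ are $\|\cdot\|_\infty$ and $\|\cdot\|_{1,\infty}$. Generic positive constants are called $c$ and $C$.

The assumptions below hold throughout.

**Domain and spaces.** The set $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded connected Lipschitz domain. We put $\mathbb L^2:=L^2(\Omega;\mathbb R^{n\times n}_s)$, $\mathbf H^1:=H^1(\Omega;\mathbb R^n)$, and
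$$
\mathcal E:=\{\tau\in\mathbb L^2:\operatorname{div}\tau=0\text{ in }\Omega\}.
$$

**Coefficients.** The compliance $\mathbb A:=\mathbb C^{-1}$ is a measurable field of symmetric linear maps on $\mathbb R^{n\times n}_s$. For some $M\ge1$ it satisfies $M^{-1}|S|^2\le \mathbb A(x)S:S\le M|S|^2$. We write $\|\tau\|_{\mathbb A}^2:=(\mathbb A\tau,\tau)$.

**Yield condition.** We have $K=\{F\le0\}$, where $F\in C^3(\mathbb R^{n\times n}_s)$ and, for some $\kappa>0$,
$$
F(\tau)=F(\tau^D),\qquad F(0)<0,\qquad D^2F(\tau)S:S\ge2\kappa|S^D|^2 .
\tag{2.1}
$$
In particular, the deviators of elements of $K$ are bounded. The admissible stresses are
$$
\mathcal K:=\{\tau\in\mathbb L^2:\tau(x)\in\gamma(x)K\text{ a.e.}\},
$$
with a measurable function $\gamma$ satisfying $M^{-1}\le\gamma\le M$. A *material* is a triple $(\mathbb A,K,\gamma)$. It is *plastically homogeneous* if $\gamma\equiv1$.

**Initial data.** The initial stress is an arbitrary element of $\mathcal E\cap\mathcal K$.

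**Operators.** Let $N\neq0$ be trace-free. Then $\tau\mapsto N:\tau$ has a unique trace-free maximizer $\Sigma(N)$ in $K$. It is characterized by
$$
F(\Sigma(N))=0,\qquad m(N)\nabla F(\Sigma(N))=N,\qquad m(N)>0 .
$$
By (2.1) and the implicit function theorem, $\Sigma$ and $m$ are $C^2$. We set
$$
Q(N):=m(N)\,D^2F(\Sigma(N)).
$$
This symmetric operator is a $C^1$ function of $N$. It annihilates the identity matrix $I$, has trace-free values, and is positive definite on trace-free matrices.

## 3. State Equation

### 3.1. Definitions and Auxiliary Results

We use the formulation in terms of the stress alone, as in [18, 24]. It involves $u_D$ only through the velocity $w=\dot u_D$.

**Definition 3.1 (Reduced solution and traction).** A *loading* is a function $w\in L^2(0,T;\mathbf H^1)$ with some $T>0$. A *reduced solution* is a function $\sigma\in H^1(0,T;\mathbb L^2)$ with values in $\mathcal E\cap\mathcal K$ such that $\sigma(0)=\sigma_0$ and, for almost all $t$,
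$$
(\mathbb A\dot\sigma-\nabla^sw,\ \tau-\sigma)\ge0\qquad\forall\,\tau\in\mathcal E\cap\mathcal K .
\tag{3.1}
$$
Its *traction* $\sigma(t)\nu$ is the functional $v\mapsto(\sigma(t),\nabla^sv)$ on $\mathbf H^1$. It depends only on the trace of $v$, and we denote its norm by $\|\sigma(t)\nu\|_{-1/2}$.

**Lemma 3.2 (Well-posedness).** *For every loading and initial stress there is a unique reduced solution. Two solutions $\sigma,\tilde\sigma$ for the same material with loadings $w,\tilde w$ satisfy*
$$
\|\sigma(t)-\tilde\sigma(t)\|_{\mathbb A}\le\|\sigma(0)-\tilde\sigma(0)\|_{\mathbb A}+C\int_0^t\|w-\tilde w\|_{\mathbf H^1}\,dt' .
\tag{3.2}
$$
*Moreover, $(\mathbb A\dot\sigma,I)=(\nabla^sw,I)$ for almost all $t$.*

*Proof.* In $\mathbb L^2$ with the product $(\mathbb A\cdot,\cdot)$, inequality (3.1) reads $\dot\sigma+\partial I_{\mathcal E\cap\mathcal K}(\sigma)\ni\mathbb C\nabla^sw$. A gradient flow of a proper, convex, lower semicontinuous functional has a unique $H^1$ solution if the right-hand side is in $L^2$ and the initial value is in the domain of the functional [2, Theorem 3.6]. Testing the two inequalities with each other's solution gives (3.2). The last identity follows from the test fields $\sigma\pm I$. ∎

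**Lemma 3.3 (Control of the pressure).** *If $d\in\mathcal E$ satisfies $(d,I)=0$ or $(\mathbb Ad,I)=0$, then $\|d\|\le C\|d^D\|$.*

*Proof.* Write $d=d^D+pI$, so that $\nabla p=-\operatorname{div}d^D$. Nečas' inequality on Lipschitz domains states that $\min_{\pi\in\mathbb R}\|p-\pi\|\le C\|\nabla p\|_{H^{-1}}$, see [13, Chapter I, §2]. Thus $\min_\pi\|d-\pi I\|\le C\|d^D\|$. The two hypotheses say that $\pi=0$ is optimal for $\|\cdot\|$ and for the equivalent norm $\|\cdot\|_{\mathbb A}$, respectively. ∎

Since initial stresses are unknown, we compare materials in a weak sense.

**Definition 3.4 (Indistinguishable materials).** Two materials are *$\delta$-close under a loading* if there are initial stresses for which their reduced solutions satisfy $\|\sigma_1(t)\nu-\sigma_2(t)\nu\|_{-1/2}\le\delta$ on $[0,T]$. They are *indistinguishable* if they are $\delta$-close under every loading for every $\delta>0$.

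The initial stresses may differ from each other and may depend on the loading and on $\delta$. In particular, two bodies with the same map $w\mapsto\sigma\nu$ consist of indistinguishable materials.

**Lemma 3.5 (Limit loads).** *For $w\in\mathbf H^1$ with $\operatorname{div}w=0$, let*
$$
\ell(w):=\sup_{\tau\in\mathcal E\cap\mathcal K}(\tau,\nabla^sw).
$$
*Indistinguishable materials have the same $\ell$. If both are plastically homogeneous, then $K_1=K_2$.*

*Proof.* Use $w$ as a loading that is constant in time, and let $\tau\in\mathcal E\cap\mathcal K$. Adding a constant pressure to $\tau$ does not change $(\tau,\nabla^sw)$. By Lemma 3.3 we may thus assume $\|\tau-\sigma_0\|\le C$, with $C$ independent of $\tau$ and $\sigma_0$. Inequality (3.1) gives $(\tau-\sigma,\nabla^sw)\le-\frac12\frac d{dt}\|\sigma-\tau\|^2_{\mathbb A}$. Hence
$$
0\le\ell(w)-\frac1T\int_0^T(\sigma,\nabla^sw)\,dt\le\frac CT ,
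$$
which proves the first claim. If $\gamma\equiv1$ and $w(x)=Nx$ with $N$ symmetric and trace-free, then $\ell(w)=|\Omega|\max_{\tau\in K}N:\tau$. These values determine $K$. ∎

### 3.2. Steady Flows, Probes, and Correctors

**Definition 3.6 (Steady flows).** A *steady flow* is a pair $(\bar\sigma,\bar w)$ of one of the following two kinds.

(i) *Uniform shear.* For a frame $(a,b)$, let $N:=a\odot b$, $\bar w(x):=Nx$, and $\bar\sigma:=\Sigma(N)$. Let $D\supset\overline\Omega$ be an open cube centered at $0$ with edges parallel to the frame.

(ii) *Fan* ($n=2$). Let $(r,\theta)$ be polar coordinates around a point outside a closed disc containing $\Omega$. Choose a sector $D=\{r_0<r<r_1,\ \theta_0<\theta<\theta_0+\pi\}\supset\overline\Omega$ with $r_0>0$. Let
$$
N:=e_r\odot e_\theta,\qquad \bar w:=r\log r\;e_\theta,\qquad \bar\sigma:=\Sigma(N)+p(\theta)I,
$$
where $p'=-e_\theta\cdot\partial_\theta[\Sigma(N)]\,e_\theta$ and $p(\theta_0)=0$.

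We abbreviate $m:=m(N(x))$ and $Q:=Q(N(x))$. In both cases,
$$
\bar\sigma\in\mathcal E,\qquad F(\bar\sigma)=0,\qquad \nabla^s\bar w=N=m\nabla F(\bar\sigma).
\tag{3.3}
$$
Only the fan needs an argument. The formula $\nabla^s(g(r)e_\theta)=(g'-g/r)\,e_r\odot e_\theta$ gives $\nabla^s\bar w=N$. Next, $\operatorname{div}\bar\sigma=r^{-1}(\partial_\theta\bar\sigma)e_\theta$. The $e_\theta$-component vanishes by the choice of $p$. The $e_r$-component is $r^{-1}N:\partial_\theta\bar\sigma=r^{-1}m\,\partial_\theta F(\bar\sigma)=0$.

For the rest of this section and in section 4, a steady flow is fixed. Constants may depend on it, but they can be chosen the same for all uniform shears. We set
$$
\mathcal V:=\{\tau\in\mathcal E:\ N:\tau=0\text{ a.e.}\}
$$
and note that $I\in\mathcal V$.

**Lemma 3.7 (Lifting and density).**

*(i) There is a linear map $\mathcal P:W^{1,\infty}(\Omega)\to\mathcal E$ with $N:\mathcal P\psi=\psi$ and $\|\mathcal P\psi\|_\infty\le C\|\psi\|_{1,\infty}$.*

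*(ii) The space $\mathcal V\cap W^{1,\infty}$ is dense in $\mathcal V$.*

*Proof.* We first construct an operator $\mathcal R$ on $D$ with $\operatorname{div}\mathcal Rg=g$ and $N:\mathcal Rg=0$. For a uniform shear, we use the coordinates of the frame and let $\mathcal Rg$ be the diagonal matrix with entries $\int_0^{x_i}g_i\,dx_i$. For a fan, we let $\mathcal Rg=\varrho_1\,e_r\otimes e_r+\varrho_2\,e_\theta\otimes e_\theta$, where
$$
\varrho_2=\int_{\theta_0}^\theta rg_\theta\,d\theta,\qquad \varrho_1=\frac1r\int_{r_0}^r(rg_r+\varrho_2)\,dr .
$$
The divergence of this field is $r^{-1}(\partial_r(r\varrho_1)-\varrho_2)e_r+r^{-1}\partial_\theta\varrho_2\,e_\theta=g$. In both cases, $\mathcal R$ is bounded on $L^2(D)$ and on $L^\infty(D)$ and maps $C_c^\infty(D)$ into $C^\infty(D)$.

(i) Since $|N|^2=1/2$, we can take $\mathcal P\psi:=2\psi N-\mathcal R\operatorname{div}(2\psi N)$, where the divergence is taken in $\Omega$ and extended by zero.

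(ii) Let $s\in\mathcal V$, and expand it in a smooth pointwise basis of $N(x)^\perp$. The divergence acts on the coefficients as a first-order operator with smooth coefficients. Localize with a partition of unity and mollify the coefficients. Near the boundary, use kernels supported in a cone, so that only values in $\Omega$ are sampled. By Friedrichs' lemma [12], the commutator of such an operator with mollification tends to zero strongly in $L^2$. We obtain $s_j\in C^\infty(D)$ with $N:s_j=0$ such that $s_j\to s$ and $\operatorname{div}s_j\to0$ in $L^2(\Omega)$.

Now choose cut-off functions $\zeta_j\in C_c^\infty(D)$, equal to one on $\overline\Omega$, with supports so close to $\overline\Omega$ that $\zeta_j\operatorname{div}s_j\to0$ in $L^2(D)$. The smooth fields $s_j-\mathcal R(\zeta_j\operatorname{div}s_j)$ belong to $\mathcal V$ and converge to $s$. ∎

Linearizing (3.3), with a variable plastic multiplier, leads to the following notion. It does not involve $\mathbb A$.

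**Definition 3.8 (Probe).** A *probe* is a triple $(\tau,v,\mu)\in(\mathcal V\cap W^{1,\infty})\times\mathbf H^1\times L^\infty(\Omega)$ with
$$
\nabla^sv=Q\tau+\mu N .
\tag{3.4}
$$
We also refer to $\tau$ alone as a probe.

The elastic strain rate will act as a source in (3.4). It is compensated as follows.

**Definition 3.9 (Corrector).** Let $f\in\mathbb L^2$ and $\eta\ge0$. An *$\eta$-corrector* for $f$ is a pair $(s,\mu_s)\in(\mathcal V\cap W^{1,\infty})\times L^\infty(\Omega)$ with
$$
|(f+Qs+\mu_sN,\ d)|\le\eta\|d\|\qquad\forall\,d\in\mathcal E .
\tag{3.5}
$$

**Lemma 3.10 (Existence of correctors).** *If $(f,I)=0$, then $f$ has an $\eta$-corrector for every $\eta>0$.*

*Proof.* By Lemma 3.3, the form $(Q\cdot,\cdot)$ is coercive on $\mathcal V\cap I^\perp$. As $QI=0$ and $(f,I)=0$, the Lax–Milgram lemma gives $s_0\in\mathcal V$ with
$$
g:=f+Qs_0\in\mathcal V^\perp,\qquad\|s_0\|\le C\|f\| .
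\tag{3.6}
$$
The space $\mathcal V$ is the orthogonal complement of $\mathcal E^\perp+L^\infty(\Omega)N$, so this sum is dense in $\mathcal V^\perp$. Hence there is $\mu_s\in L^\infty(\Omega)$ such that $g+\mu_sN$ has distance at most $\eta/2$ from $\mathcal E^\perp$. By Lemma 3.7(ii), there is $s\in\mathcal V\cap W^{1,\infty}$ with $\|Q(s-s_0)\|\le\eta/2$. ∎

## 4. Response to Ramp Loadings

### 4.1. Expansion of the Stress

**Definition 4.1 (Ramp).** Let $(\tau,v,\mu)$ be a probe, $\chi\in\{0,1\}$, $\varepsilon>0$, and $T\ge1$. The associated *ramp* is the loading
$$
w(t,x):=\bar w(x)+\varepsilon\big(t\,v(x)+\chi x\big),\qquad 0\le t\le T .
$$
Given a compliance $\mathbb A$, we attach to it the quantities
$$
q:=\frac{\chi(I,I)-(\mathbb A\tau,I)}{(\mathbb AI,I)},\qquad f:=\mathbb A(\tau+qI)-\chi I .
\tag{4.1}
$$

The ramp itself is independent of $\mathbb A$. The number $q$ is chosen so that $(f,I)=0$.

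**Proposition 4.2 (Expansion).** *There are constants $c,C,\rho_0>0$, depending only on $\Omega$, $F$, $M$, and the steady flow, with the following property. Suppose that $\|\gamma-1\|_\infty\le\delta\le1/2$, where $\delta=0$ is allowed. Let $\sigma$ be the reduced solution for a ramp and any initial stress. Let $(s,\mu_s)$ be an $\eta$-corrector for $f$, and let $L$ satisfy*
$$
(1+T)\big(\|\tau+qI\|_{1,\infty}+\|\mu\|_\infty\big)+\|s\|_{1,\infty}+\|\mu_s\|_\infty\le L\le\rho_0/\varepsilon .
$$
*Then there is $\pi_0\in\mathbb R$ such that, with $y(t):=t(\tau+qI)+s$,*
$$
\|\sigma(t)-\bar\sigma-\pi_0I-\varepsilon y(t)\|\le C\big(e^{-ct}+\varepsilon\eta+(\varepsilon L)^{3/2}+\delta^{1/2}\big),\qquad 0\le t\le T .
\tag{4.2}
$$

*Proof.* Put $\rho:=\varepsilon L$. All $O$-terms below are uniform on $[0,T]\times\Omega$.

*Step 1: An admissible comparison field.* Let
$$
y_2:=\mathcal P\big(-\tfrac12Qy:y\big),\qquad\tilde\sigma:=\bar\sigma+\varepsilon y+\varepsilon^2y_2\in\mathcal E .
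$$
Since $Q$ is $C^1$ in $x$, Lemma 3.7(i) gives $\|y_2\|_\infty+\|\dot y_2\|_\infty\le CL^2$. By Taylor's formula, (3.3), and $N:y=0$,
$$
mF(\tilde\sigma)=\varepsilon^2\big(N:y_2+\tfrac12Qy:y\big)+O(\rho^3)=O(\rho^3).
$$
Set $\vartheta:=C_1\rho^3$. We take $C_1$ large, and then $\rho_0\le1/2$ so small that $\vartheta\le1$. Convexity yields
$$
F((1-\vartheta)\tilde\sigma)\le(1-\vartheta)F(\tilde\sigma)+\vartheta F(0)\le0 .
$$
As $(1-\delta)K\subset\gamma(x)K$, the field $\hat\sigma:=(1-\delta)(1-\vartheta)\tilde\sigma$ takes values in $\mathcal E\cap\mathcal K$. It satisfies
$$
\hat\sigma=\bar\sigma+\varepsilon y+O(\rho^2+\delta),\quad
\partial_t\hat\sigma=\varepsilon(\tau+qI)+O(\rho^2+\delta),\quad
F(\hat\sigma)=O(\rho^3+\delta).
\tag{4.3}
$$

*Step 2: The residual in the flow rule.* Define the multiplier $\lambda:=1+\varepsilon(t\mu+\mu_s)$, which has values in $[1/2,3/2]$. From (4.3) we obtain
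$$
\lambda m\nabla F(\hat\sigma)=N+\varepsilon\big(tQ\tau+t\mu N+Qs+\mu_sN\big)+O(\rho^2+\delta).
$$
By (3.4), $\nabla^sw=N+\varepsilon(tQ\tau+t\mu N+\chi I)$. Therefore
$$
G:=\mathbb A\partial_t\hat\sigma+\lambda m\nabla F(\hat\sigma)-\nabla^sw=\varepsilon(f+Qs+\mu_sN)+O(\rho^2+\delta).
$$
Together with (3.5), this gives
$$
|(G,d)|\le C(\varepsilon\eta+\rho^2+\delta)\|d\|\qquad\forall\,d\in\mathcal E .
\tag{4.4}
$$

*Step 3: The energy estimate.* Let $d:=\sigma-\hat\sigma-\pi(t)I$, with $\pi(t)\in\mathbb R$ chosen so that $(\mathbb Ad,I)=0$. We test (3.1) with $\hat\sigma+\pi I$ and find
$$
\frac12\frac d{dt}\|d\|_{\mathbb A}^2=(\mathbb A\dot\sigma-\mathbb A\partial_t\hat\sigma,d)\le(\nabla^sw-\mathbb A\partial_t\hat\sigma,d)=(\lambda m\nabla F(\hat\sigma),d)-(G,d).
$$
Since $\sigma/\gamma\in K$ and $\sigma^D$ is bounded, we have $F(\sigma)\le C\delta$. Thus (2.1) and (4.3) give, pointwise,
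$$
\nabla F(\hat\sigma):d\le F(\sigma)-F(\hat\sigma)-\kappa|d^D|^2\le C(\rho^3+\delta)-\kappa|d^D|^2 .
$$
The factor $\lambda m$ lies between two positive constants. Lemma 3.3, (4.4), and Young's inequality now imply
$$
\frac d{dt}\|d\|_{\mathbb A}^2+2c\|d\|_{\mathbb A}^2\le C(\varepsilon^2\eta^2+\rho^3+\delta).
$$
Moreover, $\|d(0)\|\le C\|d^D(0)\|\le C$ for every initial stress. By Gronwall's inequality, $\|d(t)\|$ is bounded by the right-hand side of (4.2).

*Step 4: The pressure.* Both $N$ and $\nabla^sv$ are trace-free. Hence Lemma 3.2 and (4.1) show that $(\mathbb A(\sigma-\bar\sigma-\varepsilon y),I)$ is constant in time. Write this constant as $\pi_0(\mathbb AI,I)$. From $(\mathbb Ad,I)=0$ and (4.3) we get $\pi(t)-\pi_0=O(\rho^2+\delta)$, and (4.2) follows. ∎

### 4.2. A Reconstruction Formula

Let $(\tau',v',\mu')$ be a second probe of the same steady flow. From the response to a ramp we form
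$$
X:=\frac{\varepsilon^{-1}(\sigma(T)-\sigma(T-1),I)-(\tau,I)}{(I,I)},\qquad
Y:=T(Q\tau,\tau')-\frac{(\sigma(T)-\bar\sigma,\nabla^sv')}{\varepsilon}.
\tag{4.5}
$$
Since $I=\nabla^sx$, both numbers can be computed from the traction and $F$. The number $X$ measures the drift of the mean pressure, and $Y$ the lag of the traction.

**Corollary 4.3.** *In the setting of Proposition 4.2, let*
$$
E:=\eta+\varepsilon^{-1}\big(e^{-c(T-1)}+(\varepsilon L)^{3/2}+\delta^{1/2}\big).
$$
*Then $|X-q|\le CE$ and $|Y-(f,\tau')|\le CE\,(\|\tau'\|+\|\nabla^sv'\|)$.*

*Proof.* The first bound follows from (4.2) at the times $T$ and $T-1$. For the second one, note that $(\phi,\nabla^sv')=(Q\phi,\tau')$ for all $\phi\in\mathcal V$ by (3.4). Hence
$$
(\pi_0I+\varepsilon y(T),\nabla^sv')=\varepsilon T(Q\tau,\tau')+\varepsilon(Qs,\tau').
$$
Finally, (3.5) with $d=\tau'$ gives $|(f+Qs,\tau')|\le\eta\|\tau'\|$. ∎

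To remove $q$ we use two ramps. The *main ramp* has the probe $\tau$ and $\chi=0$. The *calibration ramp* has the zero probe and $\chi=1$, and we mark its quantities by the index $0$. Then $q_0=(I,I)/(\mathbb AI,I)\in[M^{-1},M]$ and $f_0=q_0\mathbb AI-I$. Consequently,
$$
(\mathbb A\tau,\tau')=(f,\tau')-\frac q{q_0}\big((f_0,\tau')+(I,\tau')\big).
\tag{4.6}
$$

**Theorem 4.4 (Reconstruction of elastic energies).** *Let the material be plastically homogeneous, and let $\tau,\tau'$ be probes of the same steady flow. With $T=1+\log^2\varepsilon$,*
$$
(\mathbb A\tau,\tau')=\lim_{\varepsilon\searrow0}\Big[\,Y-\frac X{X_0}\big(Y_0+(I,\tau')\big)\Big].
$$
*More precisely, $X,Y,X_0,Y_0$ converge to $q,(f,\tau'),q_0,(f_0,\tau')$, uniformly with respect to the initial stresses.*

*Proof.* Consider either ramp. Fix $\eta>0$ and an $\eta$-corrector from Lemma 3.10. We may take $\delta=0$ and $L=C_\eta(1+T)$. Then $\varepsilon L\to0$ and $E\to\eta$ as $\varepsilon\searrow0$. The constant in Corollary 4.3 is independent of $\eta$, so the four limits follow by letting $\eta\searrow0$. It remains to use (4.6). ∎

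## 5. Uniqueness

### 5.1. Products of Probes

For a unit vector $b$, let $U_b:=\{S\in\mathbb R^{n\times n}_s:Sb=0\}$. For a frame $(a,b)$, define
$$
P(a,b):=\begin{cases}U_b=\mathbb R\,a\otimes a,&n=2,\\[2pt] \{S\in U_b:\ Q(a\odot b)S:e\otimes e=0\},&n=3.\end{cases}
$$

**Lemma 5.1 (Explicit probes).** *Let $\phi$ be a smooth function of one variable.*

*(i) For the uniform shear with frame $(a,b)$, the following fields are probes: the constants $S$ with $S:a\odot b=0$, the plane waves $\phi(x\cdot b)S$ with $S\in P(a,b)$, and the plane waves $\phi(x\cdot a)S$ with $S\in P(b,a)$.*

*(ii) For a fan, $r^{-1}\phi(\theta)\,e_r\otimes e_r$ is a probe.*

*Proof.* (i) For a constant $S$, take $v=(QS)x$ and $\mu=0$. Now let $S\in P(a,b)$. Then $\phi(x\cdot b)S\in\mathcal V$ because $Sb=0$. We can write $QS=a\odot\tilde b+\tilde a\odot b$ with $|\tilde a|+|\tilde b|\le C|S|$. Indeed, every symmetric matrix has this form if $n=2$, and every one with vanishing $e\otimes e$-component does if $n=3$. Equation (3.4) then holds with
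$$
v=\phi(x\cdot b)(\tilde b\cdot x)\,a+\Big(\int_0^{x\cdot b}\phi\Big)\tilde a,\qquad\mu=\phi'(x\cdot b)\,\tilde b\cdot x .
\tag{5.1}
$$
Interchanging $a$ and $b$ leaves the steady flow unchanged and gives the third family.

(ii) The field $\tau$ in question is divergence-free and orthogonal to $N$. Solve
$$
\partial_rv_r=(Q\tau)_{rr},\qquad\partial_\theta v_\theta=r(Q\tau)_{\theta\theta}-v_r
$$
by integration in $D$. Then $v\in C^1(\overline D)$, and the $rr$- and $\theta\theta$-components of $\nabla^sv-Q\tau$ vanish. So this difference is a bounded multiple of $N$. ∎

Let now $n=3$ and $Q=Q(a\odot b)$. Since $Q(e\otimes e):e\otimes e>0$, we have
$$
U_b=P(a,b)\oplus\mathbb R\,e\otimes e ,
\tag{5.2}
$$
and the two-dimensional space $P(a,b)$ depends continuously on the frame. It contains $a\otimes a+\alpha(a,b)\,e\otimes e$, where
$$
\alpha(a,b):=-\frac{Q(a\otimes a):e\otimes e}{Q(e\otimes e):e\otimes e}.
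$$
From $QI=0$ we infer
$$
\alpha(a,b)+\alpha(b,a)=1 .
\tag{5.3}
$$

For a unit vector $k$ and a symmetric linear map $B$ on $\mathbb R^{3\times3}_s$, consider the following two conditions.

* **(A)** $BS:S'=0$ whenever $(a,k)$ is a frame, $S\in P(a,k)$, and $S':a\odot k=0$.
* **(B)** $BS:S'=0$ whenever $(a,b)$ is a frame with $a+b=\sqrt2\,k$, $S\in P(a,b)$, and $S'\in P(b,a)$.

**Lemma 5.2.**

*(i) If (A) holds and $\alpha(a,k)>0$ for some frame $(a,k)$, then $B$ vanishes on $U_k$.*

*(ii) If (B) holds and $B$ vanishes on $U_k$, then $B=0$.*

*Proof.* (i) Write $P_a:=P(a,k)$ and $Z:=U_k\cap\ker B$. Condition (A) means $BP_a\subset\mathbb R\,a\odot k$. If $a$ and $a'$ are linearly independent, then $P_a\cap P_{a'}\subset Z$. As $\dim U_k=3$, it follows that $\dim Z\ge1$.

Suppose that $Z=\mathbb RS_0$ is one-dimensional. Then $BP_a=\mathbb R\,a\odot k$ and $Z\subset P_a$ for every $a$. Hence there is a linear map $J:k^\perp\to U_k$ with $BJa=a\odot k$, and $P_a$ is spanned by $S_0$ and $Ja$. By (5.2), the three matrices $S_0$, $Ja$, and $(a\times k)\otimes(a\times k)$ form a basis of $U_k$ for every unit vector $a\perp k$. Their determinant is then a continuous odd function on a circle without zeros, which is impossible.

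Suppose that $\dim Z=2$. Then $BU_k$ is a line, so $BP_a=0$ and $P_a=Z$ for all but at most two vectors $a$. By continuity, $P_a=Z$ for all $a$. The hypothesis on $\alpha$ shows that $Z$ contains a matrix $S_1$ that is positive definite on $k^\perp$. Take $S_2\in Z$ independent of $S_1$. For a suitable real $t$, the nonzero matrix $S_2-tS_1$ is singular on $k^\perp$. Thus $Z$ contains $e\otimes e$ for some unit vector $e\perp k$. This contradicts (5.2) for the frame $(k\times e,k)$. We conclude that $Z=U_k$.

(ii) The map $S\mapsto Sk$ is onto $\mathbb R^3$ with kernel $U_k$. Hence $BS:S'=g(Sk,S'k)$ for a symmetric bilinear form $g$ on $\mathbb R^3$. Let $(a,b)$ be a frame with $a+b=\sqrt2\,k$. By (5.2) and $e\perp k$, we have $P(a,b)k=U_bk=b^\perp$, and likewise $P(b,a)k=a^\perp$. So (B) says that $g$ vanishes on $b^\perp\times a^\perp$.

Since $e$ lies in both planes and the two planes span $\mathbb R^3$, we get $g(e,\cdot)=0$. Every unit vector $e\perp k$ arises from such a frame. Therefore $g(k,k)=2g(a,b)=0$, and $g=0$. ∎

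**Proposition 5.3 (Completeness).** *Let $\mathbb B$ be a bounded measurable field of symmetric linear maps on $\mathbb R_s^{n\times n}$. If $(\mathbb B\tau,\tau')=0$ whenever $\tau$ and $\tau'$ are probes of the same steady flow, then $\mathbb B=0$ almost everywhere.*

*Proof.* Extend $\mathbb B$ by zero, and let $\widehat{\mathbb B}(\xi):=\int\mathbb B(x)e^{-i\xi\cdot x}dx$. By bilinearity, we may use complex profiles $\phi$ in Lemma 5.1.

*The case $n=3$.* Let $\xi=\omega k$ with $\omega\ge0$ and $|k|=1$. We pair the probes
$$
e^{-i\omega x\cdot k}S\ \text{ with }\ S',\qquad\text{and}\qquad e^{-i\omega x\cdot b/\sqrt2}S\ \text{ with }\ e^{-i\omega x\cdot a/\sqrt2}S',
\tag{5.4}
$$
where $S,S'$ are as in (A) and (B), respectively. In both cases the result is $\widehat{\mathbb B}(\xi)S:S'$. So the real and imaginary parts of $\widehat{\mathbb B}(\xi)$ satisfy (A) and (B).

By (5.3) and continuity, the hypothesis on $\alpha$ in Lemma 5.2(i) holds for a nonempty open set of directions $k$. Thus, for each $\zeta\in\mathbb R^3$, the function
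$$
\xi\mapsto\widehat{\mathbb B}(\xi)\big[(\xi\times\zeta)\otimes(\xi\times\zeta)\big]
$$
vanishes on an open cone. It is real analytic because $\mathbb B$ has compact support, so it vanishes everywhere. Hence $\widehat{\mathbb B}(\xi)$ vanishes on $U_k$ for all $\xi\ne0$, and Lemma 5.2(ii) gives $\widehat{\mathbb B}=0$.

*The case $n=2$.* Pairing the two families of plane waves shows that the Fourier transform of $\mathbb B(a\otimes a):b\otimes b$ vanishes. Therefore
$$
\mathbb B(a\otimes a):b\otimes b=0\quad\text{a.e., for every frame }(a,b).
\tag{5.5}
$$
Put $h(x,a):=\mathbb B(x)(a\otimes a):a\otimes a$. For every sufficiently distant center $x_0$ and every $\phi\in C^\infty(S^1)$, the fan probes give
$$
\int_{\mathbb R^2}h\Big(x_0+\zeta,\frac\zeta{|\zeta|}\Big)\,\phi\Big(\frac\zeta{|\zeta|}\Big)\frac{d\zeta}{|\zeta|^2}=0 .
$$
This property and (5.5) are preserved when $\mathbb B$ is mollified, so we may assume $\mathbb B\in C_c^\infty(\mathbb R^2)$. Then $\int_0^\infty h(x_0+ra,a)\,dr/r=0$ for every unit vector $a$. With $x_0=x-Ra$, we obtain
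$$
\int_{\mathbb R}\frac{h(x+ta,a)}{R+t}\,dt=0\qquad\text{for all large }R .
$$
Expansion in powers of $1/R$ shows that all moments of the compactly supported function $t\mapsto h(x+ta,a)$ vanish. Hence $h=0$.

Finally, write $a\otimes a=\frac12(I+S)$ and $b\otimes b=\frac12(I-S)$. The matrix $S$ runs through all trace-free matrices of norm $\sqrt2$. The identity $h=0$ gives $\mathbb BI:S=0$ and $\mathbb BI:I+\mathbb BS:S=0$, while (5.5) gives $\mathbb BI:I=\mathbb BS:S$. Thus $\mathbb B=0$. ∎

### 5.2. Identification of the Material

**Theorem 5.4 (Uniqueness).** *If two plastically homogeneous materials are indistinguishable, then $K_1=K_2$ and $\mathbb C_1=\mathbb C_2$ almost everywhere in $\Omega$.*

*Proof.* Lemma 3.5 gives $K_1=K_2$. Reduced solutions depend on the yield function only through $K$, so we can use the same $F$ for both materials. They then have the same steady flows, probes, and ramps.

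Fix two probes $\tau,\tau'$ of a steady flow. For each ramp in Theorem 4.4, choose initial stresses for which the tractions differ by at most $\varepsilon^2$. The numbers $X,Y,X_0,Y_0$ of the two materials then differ by $O(\varepsilon)$. Theorem 4.4 yields $(\mathbb A_1\tau,\tau')=(\mathbb A_2\tau,\tau')$, and Proposition 5.3 applies to $\mathbb A_1-\mathbb A_2$. ∎

Because the initial stresses are arbitrary, all loadings can be applied one after another to the same specimen.

**Definition 5.5 (Universal loading).** Enumerate all pairs $(T_j,w_j)$, where $T_j\in\mathbb N$ and $w_j$ is an $\mathbb R^n$-valued polynomial in $(t,x)$ with rational coefficients. The *universal loading* $w^*$ on $[0,\infty)$ is the concatenation of the loadings $w_j|_{[0,T_j]}$.

**Theorem 5.6 (A single experiment).** *Apply $w^*$ to two plastically homogeneous materials with arbitrary, possibly different, initial stresses. If $\sigma_1(t)\nu=\sigma_2(t)\nu$ for all $t\ge0$, then*
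$$
K_1=K_2,\qquad\mathbb C_1=\mathbb C_2\ \text{ a.e.},\qquad\lim_{t\to\infty}\|\sigma_1(t)-\sigma_2(t)\|=0 .
$$

*Proof.* Let $w$ be a loading on $[0,T]$ and let $\delta>0$. Polynomials are dense in $L^1(0,T;\mathbf H^1)$. Hence there is $t_0$ with
$$
\int_0^T\|w^*(t_0+t)-w(t)\|_{\mathbf H^1}\,dt\le\delta .
\tag{5.6}
$$
By (3.2), the solution for $w$ with initial stress $\sigma_i(t_0)$ stays within $C\delta$ of $\sigma_i(t_0+\cdot)$. So the materials are $C\delta$-close under $w$. They are thus indistinguishable, and Theorem 5.4 gives the first two claims.

Now (3.2) shows that $\|\sigma_1(t)-\sigma_2(t)\|_{\mathbb A}$ is nonincreasing. Let $w=\bar w$ be a uniform shear. This is the ramp with the zero probe and $\chi=0$. Proposition 4.2 with $\eta=L=0$ gives $\|\sigma^D(T)-\bar\sigma\|\le Ce^{-cT}$ for every initial stress. With $t_0$ from (5.6), it follows that
$$
\|(\sigma_1-\sigma_2)^D(t_0+T)\|\le C(e^{-cT}+\delta).
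$$
Equality of the tractions implies $(\sigma_1-\sigma_2,I)=0$. By Lemma 3.3, the same bound therefore holds for $\sigma_1-\sigma_2$ itself. Since $T$ and $\delta$ are arbitrary, the monotone limit is zero. ∎

**Remark 5.7.** The last assertion is the one relevant to stress tracking as in [18]. Although $\sigma_0$ is not recovered, two bodies with the same boundary record eventually carry the same interior stress, up to an arbitrarily small error. By (3.2), this error cannot grow in the norm $\|\cdot\|_{\mathbb A}$ under any control applied afterwards.

## 6. Hölder Stability

**Assumption 6.1.** In this section, the following holds.

(i) The dimension is $n=3$, and $\Omega$ is star-shaped with respect to every point of an open ball $B_0$.

(ii) The yield function is fixed and isotropic, that is, $F(O\tau O^\top)=F(\tau)$ for all orthogonal matrices $O$.

(iii) An exponent $\beta\in(0,1/2)$ is fixed, and all compliances satisfy $\|\mathbb A\|_{H^\beta(\Omega)}\le M$.

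Condition (iii) admits discontinuous coefficients, for instance those of a composite with finitely many Lipschitz phases. Constants now depend only on $\Omega$, $F$, $\beta$, and $M$. We first make Lemma 3.10 quantitative.

**Lemma 6.2 (Size of correctors).** *Consider a uniform shear. Let $f\in H^\beta(\Omega;\mathbb R^{3\times3}_s)$ with $(f,I)=0$, and let $0<h\le1/2$. Then $f$ has an $\eta$-corrector with*
$$
\eta\le Ch^{\beta/2}\|f\|_{H^\beta},\qquad\|s\|_{1,\infty}+\|\mu_s\|_\infty\le Ch^{-4}\|f\| .
$$

*Proof.* Fix $0\le\varphi\in C_c^\infty(B_0)$ with integral one, and define
$$
R_h\psi(x):=\int\psi\big((1-h)x+h\zeta\big)\varphi(\zeta)\,d\zeta,\qquad x\in\Omega .
$$
This operator acts componentwise. Since $N$ and $Q$ are constant, it preserves $\mathcal E$ and $\mathcal V$ and commutes with $Q$. Changes of variables give
$$
\|R_h\psi\|\le(1-h)^{-3/2}\|\psi\|,\qquad\|R_h\psi\|_{1,\infty}\le Ch^{-4}\|\psi\|_{L^1}.
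\tag{6.1}
$$
With $f$ extended by zero, the adjoint is
$$
R_h^*f(x)=(1-h)^{-3}\int f\Big(\frac{x-h\zeta}{1-h}\Big)\varphi(\zeta)\,d\zeta .
$$
This formula makes sense for functions on $\mathbb R^3$. The map $f\mapsto f-R_h^*f$ into $L^2(\Omega)$ has norm at most $C$ on $L^2(\mathbb R^3)$ and at most $Ch$ on $H^1(\mathbb R^3)$. Extension by zero is bounded from $H^\beta(\Omega)$ to $H^\beta(\mathbb R^3)$ for $\beta<1/2$ [14, §1.4.4]. Interpolation therefore yields
$$
\|f-R_h^*f\|\le Ch^\beta\|f\|_{H^\beta}.
\tag{6.2}
$$

Let $s_0$ and $g$ be as in (3.6), and put $|\psi|_Q^2:=(Q\psi,\psi)$. Since $s_0-R_hs_0\in\mathcal V$, we have
$$
(Qs_0,s_0-R_h^*s_0)=(Qs_0,s_0-R_hs_0)=-(f-R_h^*f,s_0).
$$
For both $R=R_h$ and $R=R_h^*$, (6.1) and (6.2) thus imply
$$
|s_0-Rs_0|_Q^2=2(Qs_0,s_0-Rs_0)+|Rs_0|_Q^2-|s_0|_Q^2\le Ch^\beta\|f\|_{H^\beta}^2 .
\tag{6.3}
$$

Set $s:=R_hs_0$. By Lemma 3.7(i) and (6.1), the functional $\psi\mapsto-(g,\mathcal PR_h\psi)$ on $L^1(\Omega)$ has norm at most $Ch^{-4}\|f\|$. Let $\mu_s\in L^\infty(\Omega)$ represent it. Then $s$ and $\mu_s$ have the asserted size.

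For $d\in\mathcal E$, the field $R_hd-\mathcal PR_h(N:d)$ belongs to $\mathcal V$ and is therefore orthogonal to $g$. This means $(R_h^*g+\mu_sN,d)=0$. Finally,
$$
f+Qs+\mu_sN=(R_h^*g+\mu_sN)+(f-R_h^*f)+Q(s_0-R_h^*s_0)+Q(R_hs_0-s_0),
$$
and the last three terms are estimated by (6.2) and (6.3). ∎

**Theorem 6.3 (Hölder stability).** *Under Assumption 6.1 there are $C,\delta_0>0$ such that the following holds. For each $\delta\in(0,\delta_0]$ there is a finite set $\mathcal W_\delta$ of loadings, depending only on $\Omega,F,\beta,M,\delta$, with duration at most $C|\log\delta|$ and with $|\nabla^sw|\le1$. If two materials $(\mathbb A_i,K,\gamma_i)$ satisfy $\|\gamma_i-1\|_\infty\le\delta$ and are $\delta$-close under every loading in $\mathcal W_\delta$, then*
$$
\|\mathbb C_1-\mathbb C_2\|_{L^2(\Omega)}\le C\,\delta^{\beta^2/320}.
$$

*Proof.* Let $\mathbb B:=\mathbb A_1-\mathbb A_2$. Since $\mathbb C_2-\mathbb C_1=\mathbb C_1\mathbb B\mathbb C_2$, it suffices to estimate $\mathbb B$. With $c$ from Proposition 4.2, choose
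$$
\Lambda:=\delta^{-\beta/320},\qquad h:=\delta^{1/40},\qquad\varepsilon:=\delta^{1/3},\qquad T:=1+c^{-1}|\log\delta| .
$$
Note that $h^{\beta/2}=\Lambda^{-4}$.

*Step 1: The loadings.* Isotropy gives $P(Oa,Ob)=OP(a,b)O^\top$ and $\alpha(Oa,Ob)=\alpha(a,b)$. In view of (5.3), $\alpha\equiv1/2$. Fix one direction $k$. By Lemma 5.2, the functionals $B\mapsto BS:S'$ in (A) and (B) have no common zero except $B=0$. So we can select 21 of them, with $|S_j|=|S_j'|=1$, such that
$$
|B|\le C\max_j|BS_j:S_j'| .
\tag{6.4}
$$
Rotating this selection gives (6.4) for every $k$ with the same constant.

Let $\overline\Omega\subset(-R,R)^3$, and let $\Xi$ be the set of $\xi\in(\pi/R)\mathbb Z^3$ with $|\xi|\le\Lambda$. For each $\xi=\omega k\in\Xi$, take the 21 corresponding pairs in (5.4), with any $k$ if $\xi=0$. Split them into real and imaginary parts. This produces finitely many pairs of real probes $(\tau,\tau')$. By (5.1), each of these probes satisfies
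$$
\|\tau\|_\infty\le1,\qquad\|\tau\|_{1,\infty}+\|v\|_{1,\infty}+\|\mu\|_\infty\le C\Lambda .
$$
Let $\mathcal W_\delta$ consist of the associated main and calibration ramps. They satisfy $|\nabla^sw|\le2^{-1/2}+C\varepsilon T\Lambda\le1$ for small $\delta$.

*Step 2: Low frequencies.* For either material and each of these ramps, we have $|q|+\|f\|\le C$ and $\|f\|_{H^\beta}\le C\Lambda$. By Lemma 6.2, we may apply Corollary 4.3 with $\eta=C\Lambda^{-3}$ and $L=Ch^{-4}$. Indeed, $(1+T)\Lambda\le Ch^{-4}$, and $\varepsilon L=C\delta^{7/30}\le\rho_0$ for small $\delta$. We obtain
$$
E\le C\big(\Lambda^{-3}+\delta^{2/3}+\delta^{1/60}+\delta^{1/6}\big)\le C\Lambda^{-3}.
$$
Hence $X,Y,X_0,Y_0$ approximate $q,(f,\tau'),q_0,(f_0,\tau')$ up to $C\Lambda^{-2}$.

By $\delta$-closeness, the measured numbers of the two materials differ by at most $C\Lambda\delta/\varepsilon\le C\Lambda^{-2}$. The quantities on the right-hand side of (4.6) are bounded, and $q_0\ge M^{-1}$. It follows that $|(\mathbb B\tau,\tau')|\le C\Lambda^{-2}$. By (6.4),
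$$
|\widehat{\mathbb B}(\xi)|\le C\Lambda^{-2}\qquad\forall\,\xi\in\Xi .
$$

*Step 3: Summation.* The extension of $\mathbb B$ by zero is bounded in the periodic space $H^\beta$ on $(-R,R)^3$, and $\Xi$ has at most $C\Lambda^3$ elements. Parseval's identity gives
$$
\|\mathbb B\|^2\le C\Lambda^3\Lambda^{-4}+C\Lambda^{-2\beta}\le C\Lambda^{-2\beta}.
$$
Since $\Lambda^{-\beta}=\delta^{\beta^2/320}$, the proof is complete. ∎

**Remark 6.4.** We have not tried to optimize the exponent. The essential point is that all losses are polynomial in the frequency, because the probes (5.4) do not grow exponentially. For the von Mises condition, their amplitudes are explicit: $P(a,b)$ is spanned by $2\,a\otimes a+e\otimes e$ and $a\odot e$.

## 7. Spatially Varying Yield Stress

Theorems 5.4 and 5.6 assume plastic homogeneity. For slowly varying von Mises materials, this assumption can itself be tested at the boundary. In this section $K=\{\tau:|\tau^D|\le1\}$, so that $\gamma$ is the yield stress.

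**Theorem 7.1 (Identification of the yield stress).** *There is $\varkappa>0$, depending only on $\Omega$, with the following property. Let two materials $(\mathbb A_i,K,\gamma_i)$ be indistinguishable. Suppose that $\gamma_i$ extends to $\mathbb R^n$ with $\|\gamma_i/\bar\gamma_i-1\|_{C^3(\mathbb R^n)}\le\varkappa$ for some constants $\bar\gamma_i>0$. Then $\gamma_1=\gamma_2$ in $\Omega$. If one of the two functions is constant in $\Omega$, then also $\mathbb C_1=\mathbb C_2$ almost everywhere.*

*Proof.* We show that limit loads give the integrals of $\gamma$ over plane sections. Consider one material, and scale the stress so that $\bar\gamma=1$. Let $\overline\Omega$ lie in the open ball of radius $R$ around $0$. Fix a frame $(a,b)$, use coordinates with $x_1=x\cdot a$ and $x_2=x\cdot b$, and let $|r|\le R$. With $\zeta:=x_2-r$, define a symmetric field on $[-R,R]^n$ by
$$
\begin{aligned}
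\tau_{12}&:=2^{-1/2}\gamma\,(1-\varkappa\zeta^2),&
\tau_{11}&:=-\int_0^{x_1}\partial_2\tau_{12}\,dx_1,&
p&:=\tau_{11}|_{x_2=r},\\
\tau_{13}&:=0,\qquad\tau_{33}:=p,&
\tau_{23}&:=-\zeta\,\partial_3p,&
\tau_{22}&:=p-\int_r^{x_2}(\partial_1\tau_{12}+\partial_3\tau_{23})\,dx_2 .
\end{aligned}
$$
If $n=2$, all terms with an index $3$ are omitted. For constant $\gamma$, this is the classical beam stress with parabolic shear. By construction, $\operatorname{div}\tau=0$.

The derivatives of $\tau_{12}$ of orders one to three are bounded by $C\varkappa$, where $C$ depends only on $R$. Hence $|\tau_{11}-p|+|\tau_{22}-p|+|\tau_{23}|\le C\varkappa|\zeta|$. For small $\varkappa$, it follows that
$$
|\tau^D|^2\le|\tau-pI|^2\le\gamma^2(1-\varkappa\zeta^2)+C\varkappa^2\zeta^2\le\gamma^2 .
$$
Thus $\tau\in\mathcal E\cap\mathcal K$.

Let $\varphi_h\ge0$ be a standard mollifier supported in $[-h,h]$, and let $w:=a\int_0^{\zeta}\varphi_h$. Then $\operatorname{div}w=0$ and $\nabla^sw=\varphi_h(\zeta)\,a\odot b$. The field $\tau$ bounds $\ell(w)$ from below, and the yield condition bounds it from above:
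$$
(1-\varkappa h^2)\int_\Omega\gamma\,\varphi_h(\zeta)\,dx\le\sqrt2\,\ell(w)\le\int_\Omega\gamma\,\varphi_h(\zeta)\,dx .
$$
These inequalities are invariant under the scaling of the stress, so they hold for both materials. By Lemma 3.5, the limit loads agree. Letting $h\searrow0$, we find
$$
\int_{\Omega\cap\{x\cdot b=r\}}(\gamma_1-\gamma_2)\,d\mathcal H^{n-1}=0
$$
for every $b$ and almost every $r$. Hence the Fourier transform of $(\gamma_1-\gamma_2)1_\Omega$ vanishes, and $\gamma_1=\gamma_2$ in $\Omega$. If this function is constant, we absorb it into $K$ and apply Theorem 5.4. ∎
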